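\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\ch}{ch}

\title{A Tight Bound on Tree Size for Knapsack\\ under Fully Adaptive Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the BT model of Alekhnovich et al., a backtracking algorithm is fixed, adaptive or fully adaptive, and it is charged only for the nodes of its computation tree. Li and Liu proved that exact adaptive algorithms for Knapsack need width about $2^{0.694n}/\sqrt n$. We study fully adaptive algorithms, the strongest of the three classes, and show that the optimal worst-case tree size for $n$ items and any capacity $N\ge n^32^n$ is $\Theta(2^n/n^{3/2})$. The lower bound holds when profits equal weights, and even if a depth-first search stops at the first optimal leaf. For the same capacities the width is $\Omega(2^n/(n^{3/2}\log n))$. The upper bound holds for arbitrary profits and capacities.
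\end{abstract}

\section{Introduction to the Backtracking model}

The BT model, later called the model of priority branching trees, is due to Alekhnovich et al.\ \cite{ABBIMP}. It contains the priority algorithms of Borodin, Nielsen and Rackoff \cite{BNR} and the simple dynamic programs of Woeginger \cite{W}. An algorithm in this model reads the input one item at a time, and may branch on what to do with each item. We give the definitions for problems with two decisions, $1$ (accept) and $0$ (reject).

Let $\cD$ be the domain of possible items. An instance consists of $n$ items of $\cD$, possibly with repetitions. A \emph{label} of length $k$ is a sequence $v=(D_1,a_1;\dots;D_k,a_k)$ with $D_i\in\cD$ and $a_i\in\{0,1\}$. We write $(v;D,a)$ for $v$ extended by one item and one decision. The algorithm knows $n$ and, for Knapsack, the capacity $N$.

\begin{definition}
A \emph{BT algorithm} $\cA$ specifies, for each label $v$ of length less than $n$, a total order $\prec_v$ on $\cD$ and, for each $D\in\cD$, a list $\ch(v,D)$ of zero, one or two distinct decisions. The decisions in this list are said to be \emph{allowed}.
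\end{definition}

The algorithm is called
\begin{itemize}
\item \emph{fixed} if $\prec_v$ depends on neither the items nor the decisions in $v$;
\item \emph{adaptive} if $\prec_v$ may depend on the items in $v$, but not on the decisions;
\item \emph{fully adaptive} if there is no restriction on $\prec_v$.
\end{itemize}

\begin{definition}
The \emph{computation tree} $T_\cA(I)$ on an instance $I$ has the empty label as its root. At a node $v$ of depth less than $n$, the algorithm \emph{reads} the $\prec_v$-first item $D$ among the items of $I$ not yet read in $v$. The children of $v$ are the labels $(v;D,a)$ with $a\in\ch(v,D)$, placed from left to right in the order of the list. An \emph{optimal leaf} is a node of depth $n$ whose accepted items form an optimal solution. The algorithm is \emph{exact} if its tree has an optimal leaf on every instance.
\end{definition}

We use three measures of cost. The \emph{size} $|T_\cA(I)|$ is the number of nodes. The \emph{width} is the largest number of nodes at one depth. The \emph{depth-first size} is the number of nodes that a left-to-right depth-first search visits up to the first optimal leaf. The last two measures come from \cite{ABBIMP}, and both are at most the size. Computing $\prec_v$ and $\ch(v,D)$ is free.

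For exact Knapsack with $N\ge n^32^n$, we show that the optimal worst-case size and depth-first size of fully adaptive algorithms are both $\Theta(2^n/n^{3/2})$, and we determine the optimal width up to a factor $O(\log n)$. Section~\ref{sec:strategy} sets up the method. Section~\ref{sec:lower} recalls the earlier lower bounds and proves the new ones, and Section~\ref{sec:upper} gives the matching algorithm.

\section{A counting strategy for lower bounds}\label{sec:strategy}

The adaptive lower bounds in \cite{ABBIMP,LLetal,LL} come from a game in which an adversary builds the instance while the algorithm reads it. This works because all branches read the same items. In a fully adaptive tree, an item unknown to one branch may already have been read by another, so the adversary is no longer free to choose it.

We therefore average over instances, as is done for satisfiability in \cite{AHI,ABBIMP}. A node that lies on the way to the unique optimum of one instance also appears in the trees of many other instances. We compare the number of instances that need the node with the number that contain it. This section gives the two tools for the comparison.

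Fix a BT algorithm $\cA$. Suppose that $\cD$ contains $[M]=\{1,\dots,M\}$, where $M\ge n$, and let $\cI$ be the family of all $n$-element subsets of $[M]$. For a label $v$ of length $k$ put $m_v=n-k$. Define the set $A_v$ of numbers that may still be unread items by
\[
A_{\emptyset}=[M],\qquad A_{(v;D,a)}=\{y\in A_v: D\prec_v y\}.
\]
Let $V$ be the set of labels that are nodes of $T_\cA(I)$ for at least one $I\in\cI$.

\begin{lemma}\label{lem:count}
A label $v\in V$ is a node of $T_\cA(I)$, where $I\in\cI$, if and only if $I$ consists of the items of $v$ and $m_v$ elements of $A_v$. Consequently
\begin{equation}\label{eq:count}
\sum_{I\in\cI}|T_\cA(I)|=\sum_{v\in V}\binom{|A_v|}{m_v}.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on the length, the root being clear. Let $v'=(v;D,a)\in V$. Then $v\in V$, $D\in A_v$ and $a\in\ch(v,D)$. So $v'$ is a node of $T_\cA(I)$ exactly when $v$ is a node and $D$ is the $\prec_v$-first unread item. This says that the items unread at $v$ are $D$ and $m_v-1$ elements of $A_{v'}$. Since $A_v$ contains no item of $v$, counting pairs $(v,I)$ in two ways gives \eqref{eq:count}.
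\end{proof}

The second tool shows that $A_v$ is rarely small on the path to a solution. For $S\subseteq I\in\cI$, the \emph{scan} of $(I,S)$ is the following process. At the start, $v$ is the empty label and all numbers in $[M]$ are unscanned. Each step scans the $\prec_v$-first unscanned number $y$. If $y\in S$ we append $(y,1)$ to $v$, if $y\in I\setminus S$ we append $(y,0)$, and otherwise $v$ stays the same. The scan ends when $v$ has length $n$.

The scan ignores the lists $\ch$. Whenever a label $v$ has just been formed, the set of unscanned numbers is $A_v$. If $T_\cA(I)$ has a node of depth $n$ that accepts exactly $S$, then the labels formed by the scan are the nodes on the path to it.

After $t$ steps, let $b_t$ be the number of unscanned elements of $[M]\setminus S$, and let $u_t$ be the number of unscanned elements of $I\setminus S$. For $\theta>0$, call $(I,S)$ \emph{$\theta$-sparse} if $u_t\le\theta b_t$ for all $t\ge0$.

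\begin{lemma}\label{lem:sparse}
Fix $S\subseteq[M]$ with $|S|<n$, and choose $I$ uniformly among the members of $\cI$ that contain $S$. The probability that $(I,S)$ is not $\theta$-sparse is at most $n/(\theta M)$.
\end{lemma}

\begin{proof}
Put $\rho_t=u_t/b_t$, with $\rho_t=0$ if $b_t=0$, and keep $\rho_t$ constant after the scan ends. Condition on the first $t$ steps. They determine the next number $y$ to be scanned, and the unscanned part of $I\setminus S$ is a uniform $u_t$-subset of the $b_t$ unscanned numbers outside $S$.

If $y\in S$, then $\rho_{t+1}=\rho_t$. If $y\notin S$ and $b_t=1$, then $\rho_{t+1}=0$. In the remaining case the conditional expectation of $\rho_{t+1}$ is
\[
\frac{u_t-u_t/b_t}{b_t-1}=\rho_t.
\]
Thus $(\rho_t)$ is a nonnegative supermartingale with $\rho_0=(n-|S|)/(M-|S|)\le n/M$. The maximal inequality gives $\Pr[\max_t\rho_t>\theta]\le\rho_0/\theta$.
\end{proof}

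\section{Lower Bounds for Knapsack}\label{sec:lower}

We consider two forms of the problem.

\begin{description}
\item[Knapsack $(n,N)$.] Each of the $n$ items has a weight and a profit, both nonnegative integers. The task is to find a subset of largest total profit among those of total weight at most the positive integer $N$.
\item[Simple Knapsack $(n,N)$.] This is the special case in which every profit equals the corresponding weight. We identify an item with its weight.
\end{description}

We write $w(S)$ for the total weight of a set $S$ of items.

For adaptive algorithms, Alekhnovich et al.\ \cite{ABBIMP} proved the width bound $\Omega(2^{n/2}/\sqrt n)$. Li et al.\ \cite{LLetal} raised the exponent to almost $2n/3$ and asked for the best possible bound. Li and Liu then obtained the following.

\begin{theorem}[Li and Liu \cite{LL}]\label{thm:old}
For every $\epsilon>0$, and for $N$ sufficiently large in terms of $n$ and $\epsilon$, every exact adaptive BT algorithm for simple Knapsack $(n,N)$ has worst-case width $\Omega(2^{(0.694-\epsilon)n}/\sqrt n)$.
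\end{theorem}

For fully adaptive algorithms, \cite{ABBIMP} gives exponential lower bounds for 3-SAT and, by a reduction, for Knapsack, without determining the exponent. Our main theorem replaces the constant $0.694$ by $1$ and applies to all three classes.

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $N\ge n^32^n$. Every exact fully adaptive BT algorithm for simple Knapsack $(n,N)$ has
\begin{enumerate}
\item[(a)] an instance on which the size is at least $c\,2^n/n^{3/2}$ and the width is at least $c\,2^n/(n^{3/2}\log_2 n)$;
\item[(b)] an instance on which the depth-first size is at least $c\,2^n/n^{3/2}$.
\end{enumerate}
Both instances have distinct positive weights.
\end{theorem}

The size bound also holds on average, and for randomized algorithms. A \emph{randomized} BT algorithm is a probability distribution on fully adaptive BT algorithms, which need not be exact. The use of large random weights as hard Knapsack instances goes back to Chv\'atal \cite{C}, who studied a different class of algorithms.

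\begin{theorem}\label{thm:random}
There are absolute constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$, $N\ge n^32^n$ and $0<\delta\le1$. Suppose that, on every instance of simple Knapsack $(n,N)$, the tree of a randomized BT algorithm has an optimal leaf with probability at least $\delta$. Then on a uniformly random $n$-subset of $\{1,\dots,\lfloor4N/n\rfloor\}$ its expected size is at least $c\,\delta^2\,2^n/n^{3/2}$.
\end{theorem}

\subsection{Instances with a unique solution}

Throughout this section $n$ exceeds a suitable absolute constant and $N\ge n^32^n$. We use the notation of Section~\ref{sec:strategy} with
\[
M=\lfloor4N/n\rfloor\ge4n^22^n.
\]
Fix a set $K$ of at most $20$ integers with $N\in K$. The choice $K=\{N\}$ suffices everywhere except in the proof of Theorem~\ref{thm:main}(b).

A pair $(I,S)$ with $S\subseteq I\in\cI$ is \emph{solved} if $w(S)=N$ and $\bigl||S|-n/2\bigr|\le\sqrt n$. A solved pair is \emph{isolated} if $S$ is the only nonempty subset of $I$ whose weight lies in $K$. In that case $S$ is the unique optimal solution of $I$. Let $\cS$ be the set of solved pairs and $\cP$ the set of isolated pairs.

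\begin{lemma}\label{lem:pairs}
For an absolute constant $c_0>0$,
\[
|\cP|\ge\frac{|\cS|}2\qquad\text{and}\qquad|\cP|\ge\frac{c_0\,2^n}{M\sqrt n}\,|\cI|.
\]
\end{lemma}

\begin{proof}
Fix an integer $h$ with $|h-n/2|\le\sqrt n$. Let $X_1,\dots,X_n$ be independent and uniform in $[M]$. Put $Z=X_1+\dots+X_h$, $p_h=\Pr[Z=N]$ and $\Delta=M\sqrt n$. The mean $\mu=h(M+1)/2$ of $Z$ satisfies
\[
|N-\mu|\le\frac n4+\frac{(M+1)\sqrt n}2\le\Delta.
\]
The distribution of $Z$ is symmetric about $\mu$. It is also log-concave, being a convolution of uniform distributions on integer intervals. So $\Pr[Z=z]$ is nonincreasing in $|z-\mu|$ for integers $z$, and
\[
(\Delta+1)\,p_h\ge\Pr[\Delta\le Z-\mu\le2\Delta].
\]
The variance of $Z$ is $h(M^2-1)/12=(1+o(1))\Delta^2/24$, and the normalized third absolute central moment of $X_1$ is at most $2$. By the Berry--Esseen theorem, the right side tends, uniformly in $h$ and $M$, to the probability that a standard normal variable lies in $[\sqrt{24},2\sqrt{24}]$. Hence $p_h\ge c_1/(M\sqrt n)$ for an absolute constant $c_1>0$.

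Call an outcome with $Z=N$ \emph{spoiled} if $X_i=X_j$ for some $i\ne j$, or if $\sum_{i\in J}X_i\in K$ for some nonempty $J\subseteq[n]$ other than $[h]$. Each of these possibilities adds a linear equation whose coefficient vector is linearly independent of that of $Z=N$. Two such equations determine two of the variables from the others, so they hold together with probability at most $M^{-2}$. The spoiled outcomes therefore have probability at most
\[
\frac{n^2+20\cdot2^n}{M^2}\le\frac6{n^2M}\le\frac{p_h}2.
\]

A pair $(I,S)$ with $|S|=h$ corresponds to exactly $h!(n-h)!$ outcomes with $S=\{X_1,\dots,X_h\}$ and $I=\{X_1,\dots,X_n\}$. Thus the number of solved pairs with $|S|=h$ is at most $p_h\binom nhM^n/n!$, and the number of isolated pairs with $|S|=h$ is at least half of this quantity. Summing over $h$ gives the first claim. For the second, note that $M^n/n!\ge|\cI|$, and that the coefficients $\binom nh$ with $|h-n/2|\le\sqrt n$ sum to at least $\frac34\,2^n$ by Chebyshev's inequality.
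\end{proof}

\subsection{Size and width}

We say that $\cA$ \emph{finds} the pair $(I,S)$ if $T_\cA(I)$ has a node of depth $n$ that accepts exactly $S$. The next lemma charges such a pair to the node at which the decisions on its path change for the last time.

\begin{lemma}\label{lem:charge}
Let $\cA$ be a fully adaptive BT algorithm, exact or not, that finds a fraction $\sigma$ of the isolated pairs. For every $0<\delta\le1$,
\begin{equation}\label{eq:charge}
\frac1{|\cI|}\sum_{I\in\cI}|T_\cA(I)|\ \ge\ \frac{c_0}{12}\,\delta\Bigl(\sigma-\frac\delta2\Bigr)\frac{2^n}{n^{3/2}}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\sigma>\delta/2$. Put $\theta=4n/(\delta M)$. Whether $(I,S)$ is solved depends only on $S$. So Lemma~\ref{lem:sparse}, applied to each $S$ separately, shows that at most $\delta|\cS|/4\le\delta|\cP|/2$ solved pairs fail to be $\theta$-sparse. At least $(\sigma-\delta/2)|\cP|$ pairs are therefore isolated, found and $\theta$-sparse.

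Take such a pair $(I,S)$, and consider the word formed by the $n$ decisions on the path to $S$. It contains both letters, since $0<|S|<n$. There are two cases.

\medskip\noindent
\emph{Case 1: the word ends in $01^m$ with $m\ge1$.} Charge the pair to the node $v$ of its path with $m_v=m$. The set $A_v$ contains exactly $m$ elements of $S$ and none of $I\setminus S$. Just before the last item of $v$ is scanned, we thus have $u_t=1$ and $b_t=|A_v|-m+1$. Sparseness gives
\[
\frac1{|A_v|-m+1}\le\theta.
\]
Any pair charged to $v$ in this case is determined by its unread items. They form an $m$-subset of $A_v$ whose weight is $N$ minus the weight accepted in $v$. Two different $m$-subsets of equal weight cannot share $m-1$ elements. So the number of pairs charged to $v$ in this case is at most
\[
\frac1m\binom{|A_v|}{m-1}=\frac1{|A_v|-m+1}\binom{|A_v|}m\le\theta\binom{|A_v|}m.
\]

\medskip\noindent
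\emph{Case 2: the word ends in $10^{m-1}$ with $m\ge2$.} Again charge the pair to the node $v$ of its path with $m_v=m$. When the scan has just formed $v$, we have $u_t=m-1$ and $b_t=|A_v|-1$. Hence
\[
\frac m{|A_v|}\le\frac{2(m-1)}{|A_v|-1}\le2\theta.
\]
For any pair charged to $v$ in this case, exactly one unread item belongs to $S$, and it equals $N$ minus the weight accepted in $v$. Only the other $m-1$ unread items can vary. So the number of pairs charged to $v$ in this case is at most
\[
\binom{|A_v|-1}{m-1}=\frac m{|A_v|}\binom{|A_v|}m\le2\theta\binom{|A_v|}m.
\]

\medskip
Every charged node lies in $V$, because the pairs are found. Adding the two cases and using \eqref{eq:count}, we get
\[
\Bigl(\sigma-\frac\delta2\Bigr)|\cP|\le3\theta\sum_{v\in V}\binom{|A_v|}{m_v}=\frac{12n}{\delta M}\sum_{I\in\cI}|T_\cA(I)|.
\]
The second bound of Lemma~\ref{lem:pairs} now gives \eqref{eq:charge}.
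\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take $K=\{N\}$. In an isolated pair, $S$ is the unique optimum, so the pair is found with probability at least $\delta$. Hence $\E\sigma\ge\delta$. Taking expectations in \eqref{eq:charge} gives the theorem with $c=c_0/24$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Theorem~\ref{thm:random} with $\delta=1$, some $I\in\cI$ has a tree of size $\Omega(2^n/n^{3/2})$. At most $2^{n+1}/n^2$ nodes have depth at most $n-2\log_2n$. The other $\Omega(2^n/n^{3/2})$ nodes occupy at most $2\log_2n+1$ levels, which gives the width bound.
\end{proof}

\subsection{Depth-first size}

A large tree could still have an optimal leaf near its left end. To exclude this, we add three items that make the first decision at the root wrong.

Call $I\in\cI$ \emph{clear} if no nonempty subset of $I$ has its weight in $K$.

\begin{lemma}\label{lem:clear}
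If a BT algorithm finds every isolated pair, then it has size $\Omega(2^n/n^{3/2})$ on some clear instance.
\end{lemma}

\begin{proof}
List a uniformly random $I\in\cI$ in random order. Given all entries but one, the remaining entry is uniform among $M-n+1$ values. So the entries in a fixed nonempty set of positions have a prescribed sum with probability at most $1/(M-n+1)$. The fraction of instances that are not clear is therefore at most $20\cdot2^n/(M-n+1)\le6/n^2$.

Every tree has fewer than $2^{n+1}$ nodes, so these instances contribute at most $12\cdot2^n/n^2$ to the left side of \eqref{eq:charge}. With $\sigma=\delta=1$, the clear instances contribute $\Omega(2^n/n^{3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\cA$ be exact, and let $d$ be the first element of $\cD_0=\{2,\dots,\lfloor2N/3\rfloor\}$ in the order at the root. On every instance that lies in $\cD_0$ and contains $d$, the root reads $d$. So the list $\ch(\emptyset,d)$ is nonempty. Let $\alpha$ be its first entry, and put
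\[
n'=n-3,\qquad N'=N-\alpha d,\qquad M'=\lfloor4N'/n'\rfloor.
\]
Since $N'\ge N/3\ge(n')^32^{n'}$, the preceding lemmas apply to $(n',N')$.

\medskip\noindent
\emph{The three items.} Let $z=N-1-(1-\alpha)d$, so that $N/3-1\le z\le N-1$. The four sets $\{\lfloor z/2\rfloor-i,\lceil z/2\rceil+i\}$, $i=1,2,3,4$, are disjoint. One of them, say $\{e_1,e_2\}$, avoids $d$, $N-d$ and $N-1-d$. For large $n$, both $e_1$ and $e_2$ lie in $\cD_0$ and exceed $M'$. Put $F=\{d,e_1,e_2\}$. Let $F_0=\{d\}$ if $\alpha=1$, and $F_0=\emptyset$ if $\alpha=0$. Then:
\begin{enumerate}
\item[(i)] Exactly one subset of $F$ has weight in $\{N-1,N\}$. It has weight $N-1$ and makes the decision $1-\alpha$ on $d$.
\item[(ii)] The only subset of $F$ of weight $\alpha d$ is $F_0$.
\end{enumerate}
For (i), single items are too light, and $d+e_1,d+e_2\notin\{N-1,N\}$ by our choice. The weights of $\{e_1,e_2\}$ and $F$ are $N-1$ and $N-1+d>N$ if $\alpha=1$, and they are $N-1-d$ and $N-1$ if $\alpha=0$. Property (ii) is immediate if $\alpha=0$. If $\alpha=1$, it holds because none of $e_1$, $e_2$, $e_1+e_2$ equals $d$.

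Define isolated pairs and clear instances for $(n',N')$ using the set
\[
K=\{1,d\}\cup\{N-w(E),\ N-1-w(E): E\subseteq F\}.
\]
It has at most $18$ elements and contains $N'$. If $I$ is clear or belongs to an isolated pair, then no single item of $I$ lies in $K$. Such an $I$ is contained in $L=[M']\setminus\{1,d\}$, and so $I\cup F$ consists of $n$ distinct elements of $\cD_0$.

\medskip\noindent
\emph{The restricted algorithm.} We define a BT algorithm $\cA'$ on $n'$ items that imitates $\cA$ with the decision $\alpha$ on $d$ and the decision $0$ on $e_1,e_2$. To each label $v'$ of $\cA'$ with items in $L$ we attach a label $\phi(v')$ of $\cA$, starting from $\phi(\emptyset)=(d,\alpha)$.

To list $L$ in the order used at $v'$, set $v=\phi(v')$ and repeat the following until all of $L$ is listed. Take the $\prec_v$-first number $y$ among the unlisted elements of $L$ and those of $e_1,e_2$ that do not occur in $v$.
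\begin{itemize}
\item If $y\in\{e_1,e_2\}$, append $(y,0)$ to $v$.
\item Otherwise list $y$ next. For $a\in\{0,1\}$ put $\phi(v';y,a)=(v;y,a)$, and let $\cA'$ allow $a$ for $y$ at $v'$ exactly when $\cA$ allows every decision in $(v;y,a)$.
\end{itemize}
Complete the definition arbitrarily for items outside $L$.

Let $I\subseteq L$ have $n'$ elements. The numbers listed at $v'$ before the first unread item of $I$ have no effect on which item $\cA$ reads from $I\cup F$. So, up to and including that item, the procedure meets unread items of $I\cup F$ exactly as $\cA$ does when it rejects $e_1$ and $e_2$. Induction on the depth gives two facts.
\begin{enumerate}
\item[(iii)] The map $\phi$ sends the nodes of $T_{\cA'}(I)$ injectively into the subtree of $T_\cA(I\cup F)$ rooted at $(d,\alpha)$.
\item[(iv)] A node of that subtree that accepts neither $e_1$ nor $e_2$ becomes a node of $T_{\cA'}(I)$ when the items of $F$ and their decisions are deleted from it.
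\end{enumerate}

\medskip\noindent
\emph{The hard instance.} Let $(I,S)$ be isolated, and suppose that $J\subseteq I$ and $E\subseteq F$ satisfy $w(J)+w(E)=N$. By (i), $J$ is nonempty. Since $w(J)\in K$, we get $J=S$, and then $E=F_0$ by (ii). Thus $S\cup F_0$ is the unique optimum of $I\cup F$. As $\cA$ is exact, (iv) shows that $\cA'$ finds $(I,S)$.

Lemma~\ref{lem:clear} now gives a clear $I$ with $|T_{\cA'}(I)|=\Omega(2^n/n^{3/2})$. No subset of $I\cup F$ that meets $I$ has weight $N-1$ or $N$. By (i), the unique optimum of $I\cup F$ makes the decision $1-\alpha$ on $d$. A depth-first search therefore visits the whole subtree rooted at $(d,\alpha)$ before it reaches an optimal leaf. By (iii), this subtree has $\Omega(2^n/n^{3/2})$ nodes.
\end{proof}

\section{Upper Bound for Knapsack}\label{sec:upper}

The size and depth-first bounds of Theorem~\ref{thm:main} are best possible, even when profits are arbitrary.

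\begin{theorem}\label{thm:upper}
For all $n$ and $N$ there is an exact fully adaptive BT algorithm for Knapsack $(n,N)$ whose tree has $O(2^n/n^{3/2})$ nodes on every instance. The implied constant is absolute.
\end{theorem}

The algorithm reads items from both ends of the order by weight, so the unread weights are trapped between two known weights. If this gap is short, few partial solutions have to be kept. A single gap may be long, so different branches leave the gap at different positions. The following lemma bounds the cost of a gap by a difference, and these differences telescope when the position varies.

Let $0\le y_1\le\dots\le y_k$. For $1\le a<b\le k$, let $X_{a,b}$ be the sum of the $y_i$ over a uniformly random subset of the indices $\{1,\dots,a\}\cup\{b,\dots,k\}$, and put
\[
q_{a,b}=\sup_{t\in\mathbb R}\Pr[\,t<X_{a,b}\le t+y_b-y_a\,].
\]

\begin{lemma}\label{lem:gap}
There are numbers $0\le\gamma_1\le\dots\le\gamma_k$ with $\sum_i\gamma_i^2\le1/4$ such that, for all $a<b$,
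\[
q_{a,b}\le128\,(4/3)^{b-a-1}(\gamma_b-\gamma_a).
\]
\end{lemma}

The proof combines three classical devices: Esseen's smoothing argument \cite{E}, comparison with a lazy random sum as in \cite{H,KKS}, and the Chow parameters of a threshold function \cite{Chow}. A related result is the bound $O(2^n/n^{3/2})$ of S\'ark\"ozy and Szemer\'edi \cite{SS} on the number of subsets of $n$ distinct positive numbers that have a given sum.

\begin{proof}
Let $\eta_1,\dots,\eta_k$ be independent, each equal to $0$ with probability $3/4$ and to each of $\pm1$ with probability $1/8$. Put
\[
Y=\sum_i\eta_iy_i,\qquad\gamma_i=\E[\eta_i\sgn Y].
\]
Since $\sgn Y$ is nondecreasing in $\eta_i$, we have $\gamma_i\ge0$. The variables $2\eta_i$ are orthonormal, so Bessel's inequality gives $\sum_i(2\gamma_i)^2\le1$.

Fix $a<b$ and put $g=y_b-y_a$. Let $Y^*$ be obtained from $Y$ by exchanging $\eta_a$ and $\eta_b$. By symmetry,
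\[
\gamma_b-\gamma_a=\tfrac12\,\E\bigl[(\eta_b-\eta_a)(\sgn Y-\sgn Y^*)\bigr].
\]
The expression inside the expectation is nonnegative, because $Y-Y^*=(\eta_b-\eta_a)g$. In particular $\gamma_a\le\gamma_b$. Let $Y_0=\sum_{j\notin[a,b]}\eta_jy_j$. The expression equals $4$ when three independent events occur: $\eta_b=-\eta_a\ne0$; $\eta_j=0$ for all $a<j<b$; and $|Y_0|<g$. The first event has probability $1/32$, so
\begin{equation}\label{eq:chow}
\gamma_b-\gamma_a\ge\frac1{16}\Bigl(\frac34\Bigr)^{b-a-1}\Pr[|Y_0|<g].
\end{equation}

It remains to prove $q_{a,b}\le8\Pr[|Y_0|<g]$. If $g=0$ then $q_{a,b}=0$. Otherwise rescale so that $g=1$, and write $X=X_{a,b}$. We have $|\cos(x/2)|\le\frac12(1+\cos^2(x/2))=\frac34+\frac14\cos x$. Bounding the factors with indices $a$ and $b$ by $1$, we get
\[
|\E e^{\mathrm i\xi X}|\le\prod_{j\notin[a,b]}\Bigl(\frac34+\frac14\cos(\xi y_j)\Bigr)=\E e^{\mathrm i\xi Y_0}=:\varphi(\xi),
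\]
and $\varphi\ge0$. The functions $\Lambda(x)=\max(1-|x|,0)$ and $\Psi(x)=\bigl(\frac{\sin(x/2)}{x/2}\bigr)^2$ satisfy
\[
\Psi(x)=\int_{\mathbb R}\Lambda(\xi)e^{\mathrm i\xi x}\,d\xi,\qquad
2\pi\Lambda(x)=\int_{\mathbb R}\Psi(\xi)e^{\mathrm i\xi x}\,d\xi.
\]
Moreover $\Psi\ge0$ everywhere and $\Psi\ge0.9$ on $[-1,1]$. So for every $t$,
\begin{align*}
\Pr[|X-t|\le1]&\le\frac{\E\Psi(X-t)}{0.9}\le\frac1{0.9}\int_{-1}^1\varphi(\xi)\,d\xi\le\frac1{0.81}\int_{\mathbb R}\Psi(\xi)\varphi(\xi)\,d\xi\\
&=\frac{2\pi}{0.81}\,\E\Lambda(Y_0)\le8\Pr[|Y_0|<1].
\end{align*}
Together with \eqref{eq:chow}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For bounded $n$ the full binary tree suffices, so assume that $n$ is large. Put $s=\lfloor\log_2n\rfloor-3$, $R=2^s$ and $k=n-s$. Then $n/16<R\le n/8$. Fix a total order on the domain in which lighter items come first.

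\medskip\noindent
\emph{Orders.} In the first stage, the algorithm reads the first $s$ items in this order and allows both decisions on each. Number the $R$ resulting nodes $r=1,\dots,R$ according to their decision words. Let $N_r$ be $N$ minus the weight accepted at node $r$. The remaining items are the same for all $r$. Index them $1,\dots,k$ in the fixed order, and let $y_1\le\dots\le y_k$ be their weights.

Below node $r$, the algorithm uses the fixed order for $r$ further steps and the reverse order from then on. So it reads the items $1,\dots,r$ and then $k,k-1,\dots,r+1$. When $m\le n/4$ items are unread, the set of items read in this second stage is
\[
B=\{1,\dots,r\}\cup\{r+m+1,\dots,k\}.
\]
Here $r+m+1\le k$. Every unread weight lies between the known weights $y_r$ and $y_{r+m+1}$.

\medskip\noindent
\emph{Choices.} We prune by a form of the usual dominance rule for Knapsack \cite{NU}. Rank the sets $Q\subseteq[k]$ by profit, breaking ties by the value of $\sum_{i\in Q}2^i$. The ranking of two sets does not change when a set disjoint from both is added to each. For $C\ge0$, let $\opt_B(C)$ be the best subset of $B$ of weight at most $C$.

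All nodes with more than $n/4$ unread items are allowed. A node below $r$ with $m\le n/4$ unread items is allowed if and only if the subset of $B$ that it accepts equals $\opt_B(C)$ for some $C\ge0$ with
\begin{equation}\label{eq:windows}
C\in\bigcup_{j=0}^m\,[\,N_r-jy_{r+m+1},\ N_r-jy_r\,].
\end{equation}
This test depends only on $n$, $N$ and the label of the node, so it defines the lists $\ch$.

\medskip\noindent
\emph{Exactness.} Choose $r$ to agree with some optimal solution on the first stage. The items accepted at node $r$, together with $Q=\opt_{[k]}(N_r)$, then form an optimal solution. Consider the label on its path with $m\le n/4$ unread items, and put $C=N_r-w(Q\setminus B)\ge0$. This $C$ lies in the interval of \eqref{eq:windows} with $j=|Q\setminus B|$. Also $Q\cap B=\opt_B(C)$, since otherwise replacing $Q\cap B$ by $\opt_B(C)$ would improve $Q$. So every node on the path is allowed.

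\medskip\noindent
\emph{Size.} Fix $m\le n/4$, $r$ and $j$, and let $[C_0,C_1]$ be the corresponding interval in \eqref{eq:windows}. Let $C\ge0$ lie in it. If $\opt_B(C)$ has weight at most $C_0$, then it equals $\opt_B(C_0)$. Otherwise its weight lies in $(C_0,C_1]$, which is a union of $j$ half-open intervals of length $y_{r+m+1}-y_r$. So this interval accounts for at most $1+j\,2^{k-m}q_{r,r+m+1}$ nodes. By Lemma~\ref{lem:gap}, the number of nodes at depth $n-m$ is at most
\begin{equation}\label{eq:level}
R(m+1)+64\,(m+1)^2\Bigl(\frac23\Bigr)^m2^k\sum_{r=1}^R(\gamma_{r+m+1}-\gamma_r).
\end{equation}

The last sum telescopes:
\[
\sum_{r=1}^R(\gamma_{r+m+1}-\gamma_r)=\sum_{i=1}^{m+1}(\gamma_{R+i}-\gamma_i)\le(m+1)\,\gamma_{R+m+1}.
\]
There are $k-R-m\ge n/4$ indices $i\ge R+m+1$. Since the $\gamma_i$ are nonnegative and nondecreasing, and their squares sum to at most $1/4$, we get $\gamma_{R+m+1}\le1/\sqrt n$. Finally $2^k=2^n/R\le16\cdot2^n/n$. Hence \eqref{eq:level} is at most
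\[
n^2+1024\,(m+1)^3\Bigl(\frac23\Bigr)^m\frac{2^n}{n^{3/2}}.
\]
The sum of these bounds over $0\le m\le n/4$ is $O(2^n/n^{3/2})$. The levels with $m>n/4$ contain at most $2^{3n/4+1}$ nodes in total.
\end{proof}

\section{Discussion and Future Work}

For $N\ge n^32^n$, Theorems~\ref{thm:main} and~\ref{thm:upper} show that the best exact fully adaptive algorithm has worst-case size and depth-first size $\Theta(2^n/n^{3/2})$, both for Knapsack and for simple Knapsack. In this range no exact BT algorithm saves more than a polynomial factor over exhaustive search. In particular, the model cannot match the meet-in-the-middle algorithm of Horowitz and Sahni \cite{HS}, which uses $2^{n/2}n^{O(1)}$ arithmetic operations. The algorithm of Theorem~\ref{thm:upper} lets its orders depend on the first $s$ decisions, so we claim tightness of the polynomial factor only for the fully adaptive class.

We leave two questions open. First, our bounds on the fully adaptive width are $\Omega(2^n/(n^{3/2}\log n))$ and $O(2^n/n^{3/2})$. The gap arises because the nodes charged in Lemma~\ref{lem:charge} may be spread over about $\log n$ levels. Second, Davis, Edmonds, Impagliazzo and Borodin \cite{DEIB} extend the model by letting an algorithm branch without deciding on an item. A solution then no longer determines a single scan, and our proof does not apply. It would be interesting to find the optimal exponent for Knapsack in that model.

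\begin{thebibliography}{99}

\bibitem{ABBIMP} M. Alekhnovich, A. Borodin, J. Buresh-Oppenheim, R. Impagliazzo, A. Magen and T. Pitassi: Toward a Model for Backtracking and Dynamic Programming, Computational Complexity, 20 (2011) 679--740. Preliminary version in CCC 2005; see also ECCC TR09-038.

\bibitem{AHI} M. Alekhnovich, E. Hirsch and D. Itsykson: Exponential Lower Bounds for the Running Time of DPLL Algorithms on Satisfiable Formulas, Journal of Automated Reasoning, 35 (2005) 51--72.

\bibitem{BNR} A. Borodin, M. Nielsen and C. Rackoff: (Incremental) Priority Algorithms, Algorithmica, 37 (2003) 295--326.

\bibitem{Chow} C. K. Chow: On the Characterization of Threshold Functions, Proceedings of the Symposium on Switching Circuit Theory and Logical Design (1961) 34--38.

\bibitem{C} V. Chv\'atal: Hard Knapsack Problems, Operations Research, 28 (1980) 1402--1411.

\bibitem{DEIB} S. Davis, J. Edmonds, R. Impagliazzo and A. Borodin: The Power of Free Branching in a General Model of Backtracking and Dynamic Programming Algorithms, manuscript (2020).

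\bibitem{E} C. G. Esseen: On the Kolmogorov--Rogozin Inequality for the Concentration Function, Z. Wahrscheinlichkeitstheorie verw. Gebiete, 5 (1966) 210--216.

\bibitem{H} G. Hal\'asz: Estimates for the Concentration Function of Combinatorial Number Theory and Probability, Periodica Mathematica Hungarica, 8 (1977) 197--211.

\bibitem{HS} E. Horowitz and S. Sahni: Computing Partitions with Applications to the Knapsack Problem, Journal of the ACM, 21 (1974) 277--292.

\bibitem{KKS} J. Kahn, J. Koml\'os and E. Szemer\'edi: On the Probability that a Random $\pm1$-Matrix is Singular, Journal of the American Mathematical Society, 8 (1995) 223--240.

\bibitem{LL} X. Li and T. Liu: On Exponential Time Lower Bound of Knapsack under Backtracking, arXiv:0712.3348 (2007).

\bibitem{LLetal} X. Li, T. Liu, H. Peng, H. Sun and J. Zhu: Improved Exponential Time Lower Bound of Knapsack Problem under BT Model, arXiv:cs/0606064 (2006).

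\bibitem{NU} G. Nemhauser and Z. Ullmann: Discrete Dynamic Programming and Capital Allocation, Management Science, 15 (1969) 494--505.

\bibitem{SS} A. S\'ark\"ozy and E. Szemer\'edi: \"Uber ein Problem von Erd\H{o}s und Moser, Acta Arithmetica, 11 (1965) 205--208.

\bibitem{W} G. Woeginger: When Does a Dynamic Programming Formulation Guarantee the Existence of a Fully Polynomial Time Approximation Scheme (FPTAS)?, INFORMS Journal on Computing, 12 (2000) 57--74.

\end{thebibliography}
\end{document}
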